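# No surface term in the exactly solvable ansatz for finite-range classical spin models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim's exactly solvable ansatz bounds the free energy of a two-dimensional lattice model from above, using marginals on four staggered $L\times L$ blocks that obey two exact Markov constraints. Independent blocks generally incur an error of order $1/L$ per site. We ask whether the ansatz always removes this surface term, and we prove that it does. For every translationally invariant classical model with finitely many spin values and a finite-range interaction without hard constraints, the error is $o(1/L)$ and is summable over $L\in4\mathbb N$. This holds at every positive temperature, with no mixing assumption. The main error term obeys a sum rule, and examples with scale-dependent couplings show that no model-independent $o(1/L)$ rate can replace it. For the critical Ising model, the error has exact order $L^{-2}$.

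## 1 Introduction

A simple way to bound a free energy from above is to cut the lattice into $L\times L$ blocks and make the blocks independent. This works for any model, but it discards the correlations along each cut. The loss is proportional to the perimeter of a block, so the error per site is of order $1/L$.

Kim [1] proposed a larger family of trial distributions in which neighboring blocks can be correlated. Each member is specified by a marginal on a $2\times2$ cluster of blocks. Two conditional independence constraints guarantee that the marginal extends to the whole lattice and that its maximum entropy has a closed form. With each block viewed as a single variable, these distributions are the unilateral fields of Pickard [2].

In Ref. [1], the constraints are motivated by a conjectured scaling law for the entropy, under which boundary contributions cancel. There are two reasons to doubt that this says much about a general model. First, the model may be critical, have many phases, or be ordered aperiodically, and no scaling law is known in such generality. Second, the ansatz needs the constraints to hold exactly, for a marginal that is the same at every location.

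We show that the surface term disappears nonetheless. The entropy of the Gibbs measure on a square grid of lines, per unit length, is bounded and cannot decrease when the mesh is doubled. We construct an exact solution of the constraints whose error, up to a term of order $L^{-2}\log L$, is the increment of this quantity divided by the mesh. The errors at different scales therefore telescope. We also prove lower bounds on the error, and we determine its order at the Ising critical point.

As far as we know, the only earlier rate for this ansatz that covers all finite-range models is the $O(1/L)$ inherited from independent blocks. The closely related plaquette approximation is known to be exact on certain disorder varieties [3]. For other schemes, Schlijper [4] proved convergence of a cluster variation hierarchy, and exponential rates are known under strong spatial mixing [5, 6] and for Potts models away from criticality [7]. Large critical clusters were recently studied numerically in Ref. [8]. Our general result needs no decay of correlations.

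Several ingredients have precedents. Conditioning on a few variables to make the others independent underlies correlation rounding [9, 10] and Wyner's common information [11]. Storing coordinates inside tiles is standard in tiling theory; see, for example, Ref. [12]. Preparing a Gibbs state in a bounded number of local stages appears in Ref. [13]. Our Ising estimates rely on Refs. [14, 15, 16], and crossing bounds were used to prove critical spatial mixing in Ref. [17].

Section 2 gives the setup and the results. Section 3 studies the entropy of grids, and Section 4 converts it into a bound on the error. Section 5 proves lower bounds. Section 6 treats the critical Ising model, and Section 7 lists what remains open.

## 2 Summary

Each site $x\in\mathbb Z^2$ carries a spin $\sigma_x$ with $q\ge2$ values. The Hamiltonian is $\sum_xh_x$, where $h_x$ is a fixed real-valued function $h$ of the four spins in $x+\{0,1\}^2$. Any translationally invariant, finite-range, finite-valued interaction takes this form after sites are grouped into squares. We absorb the inverse temperature into $h$ and set
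$$\kappa=\|h\|_\infty+\log q .$$
Logarithms are natural, distances are measured in the maximum norm, and $\Lambda_r=[-r,r]^2$. We write $H(X|Y)$ for the entropy of the spins in $X$ given those in $Y$.

For a periodic random field $\nu$, let $e(\nu)$ and $s(\nu)$ be the energy and entropy per site, and let $\mathcal F(\nu)=e(\nu)-s(\nu)$. The free energy density is $f=-\lim|\Lambda|^{-1}\log Z_\Lambda$. We fix a translationally invariant Gibbs measure $\mu$. It is standard [18] that such a measure exists, that $\mathcal F(\mu)=f$, and that the relative entropy of any distribution $\nu_\Lambda$ on a growing parallelogram $\Lambda$ satisfies
$$\mathrm{KL}(\nu_\Lambda\|\mu_\Lambda)=\mathbb E_{\nu_\Lambda}\Big[\sum h_x\Big]-H(\nu_\Lambda)-f|\Lambda|+o(|\Lambda|).\tag{1}$$
The sum runs over the terms supported in $\Lambda$.

Throughout, $L=4n$ with $n\ge2$. The blocks are staggered as in Ref. [1]:
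$$B_{ij}=[0,L)^2+i\,(L,0)+j\,(-L/2,L).$$
Let $\Gamma$ be the lattice of these translations. The basic cluster consists of $B=B_{00}$, $A=B_{10}$, $C=B_{01}$ and $D=B_{11}$.

```
+-------+-------+
|   C   |   D   |
+---+---+---+---+---+
    |   B   |   A   |
    +-------+-------+
```
*Figure 1: The cluster. The blocks A and C do not touch.*

A distribution $P$ on the cluster is *feasible* if
$$\boxed{\ \mathcal C_L:\ P_{BA}=P_{CD},\ \ P_{BC}=P_{AD};\qquad \mathcal C_M:\ I(A:C|B)=I(A:C|D)=0.\ }$$
Marginals are compared after translation, and $I$ is the conditional mutual information. The objective function and the error of the ansatz are
$$\tilde f_L(P)=\frac1{L^2}\Big(\mathbb E_P\sum_{x\in B}h_x-H_P(D|ABC)\Big),\qquad \Delta(L)=\min_{P\text{ feasible}}\tilde f_L(P)-f .$$

We use the following consequence of Theorems 1 and 2 of Ref. [1]. If $P$ is feasible, every $N\times N$ array of blocks $\Lambda$ carries a distribution $\nu_\Lambda$ with marginal $P$ on each cluster and entropy $N^2H_P(D|ABC)+O(N)$. By Eq. (1),
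$$\mathrm{KL}(\nu_\Lambda\|\mu_\Lambda)=\big(\tilde f_L(P)-f+o(1)\big)|\Lambda|\qquad(N\to\infty).\tag{2}$$
In particular, $\Delta(L)\ge0$.

Conversely, suppose that a $\Gamma$-invariant field $\nu$ has a cluster marginal $P$ obeying $\mathcal C_M$. Then $P$ is feasible. Revealing the blocks row by row shows that the entropy of $\nu$ per block is at most $H_P(D|ABC)$. Hence
$$\Delta(L)\le\mathcal F(\nu)-f.\tag{3}$$

### 2.1 Main results

Our main result applies to every model of the above form.

**Theorem 1.** *For every $q$ and $h$, there is a sequence $\varepsilon(n)\ge0$ with*
$$\lim_{n\to\infty}n\,\varepsilon(n)=0,\qquad\sum_{n\ge2}\varepsilon(n)\le5\log q,$$
*such that, for an absolute constant $c_1$ and all $n\ge2$,*
$$\Delta(4n)\le\varepsilon(n)+c_1\kappa\,\frac{\log n}{n^2}.\tag{4}$$
*In particular, $L\Delta(L)\to0$ and $\sum_L\Delta(L)<\infty$.*

Both conclusions fail for independent blocks, already in the Ising model at any nonzero coupling; see Section 5.2.

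The theorem also has a zero-temperature consequence. Replace $h$ by $\beta h$, divide Eq. (4) by $\beta$, and let $\beta\to\infty$. The lowest energy density of a feasible marginal is then within $O(\|h\|_\infty L^{-2}\log L)$ of the ground state energy density. This holds even if all ground states are aperiodic.

Theorem 1 limits the total of $\varepsilon$ over all scales without saying where it occurs. Our second result shows that it can occur at any prescribed scales.

**Theorem 2.** *There is an absolute constant $c_2>0$ with the following property. For any numbers $L_1,\dots,L_k\ge8$, there is a model with $q=2^k$ and $\|h\|_\infty\le\sum_i\log L_i$ such that, for every $L$,*
$$\Delta(L)\ge\frac{c_2}{L}\,\#\{i:L\le L_i\le2L\}.$$

Take all $L_i$ equal and large. For $L_1/2\le L\le L_1$, the last term of Eq. (4) is then $O(kL^{-2}\log^2L)$, which is negligible compared with $k/L$. Thus $\varepsilon(n)$ cannot be replaced by a model-independent sequence that is $o(1/n)$, even for $q=2$. Summing over this range of $L$ shows that the bound $5\log q$ is optimal up to a constant factor.

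Our third result concerns one fixed model with an infinite correlation length.

**Theorem 3.** *For the critical nearest-neighbor Ising ferromagnet on $\mathbb Z^2$, there are constants $c_3,c_4>0$ such that, for all sufficiently large $L\in4\mathbb N$,*
$$c_3L^{-2}\le\Delta(L)\le c_4L^{-2}.$$

## 3 Grid entropy

For $m\ge2$, tile $\mathbb Z^2$ by the *cells* $w+[0,m)^2$ with $w\in m\mathbb Z^2$. The *rim* of a square is its outermost layer of sites, and the rest is its *interior*. The union of the rims is the grid
$$Y_m=\{x:\ x_1\text{ or }x_2\text{ is congruent to }0\text{ or }-1\text{ modulo }m\}.$$
Every term $h_x$ that involves the interior of a cell is supported in that cell. Under $\mu$, the interiors are therefore independent given the grid, and the law of each depends only on its own rim.

Let $a(m)$ be the entropy of $\mu$ on $Y_m$, per site of $\mathbb Z^2$. Let $b(m)=H(Q|Q^c)$, where $Q$ is a square of side $m-2$, and write $s=s(\mu)$. The chain rule and a count of the sites in a rim give
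$$s=a(m)+\frac{b(m)}{m^2},\qquad 0\le a(m)\le\frac{4\log q}{m}.\tag{5}$$

**Lemma 1.** *For $m\ge2$ and $k\ge1$,*
$$a(m)\le k\,a(km),\qquad m^2a(m)\le(m+1)^2a(m+1).$$

*Proof.* The grid $Y_m$ is the union of the $k$ translates $Y_{km}+(jm,jm)$ with $0\le j<k$. Subadditivity of entropy and translational invariance give the first inequality.

By Eq. (5), the second inequality says that $b(m+1)-b(m)\le(2m+1)s$. Let $Q'$ be a square of side $m-1$, and obtain $Q$ by deleting its left column and bottom row. Then
$$b(m+1)-b(m)=H(Q'\setminus Q\mid Q'^c).$$
Reveal the left column from bottom to top, and then the bottom row from left to right. Each spin in the column is conditioned on at least its lexicographic past in the column-by-column order. Each spin in the row is conditioned on at least its past in the row-by-row order. The entropy of a spin given either past equals $s$. Each of the $2m-3$ spins therefore contributes at most $s$. ∎

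Define
$$\boxed{\ \varepsilon(n)=2a(2n)-a(n).\ }$$

**Lemma 2.** *We have $\varepsilon(n)\ge0$, $n\varepsilon(n)\to0$, and $\sum_{n\ge2}\varepsilon(n)\le5\log q$.*

*Proof.* Let $u(m)=m\,a(m)$. This sequence is bounded, and $n\varepsilon(n)=u(2n)-u(n)$. Lemma 1 says that $u(km)\ge u(m)$ and that $m\,u(m)$ is nondecreasing. The first statement gives $\varepsilon(n)\ge0$.

Fix $m_0$, and let $m\ge m_0$ and $k=\lfloor m/m_0\rfloor$. Then
$$u(m)\ge\frac{km_0}{m}\,u(km_0)\ge\frac{km_0}{m}\,u(m_0).$$
Hence $\liminf u\ge\sup u$. So $u$ converges, and $n\varepsilon(n)\to0$.

Lemma 1 and Eq. (5) also give
$$a(2n)\le a(2n+1)+\frac{4n+1}{4n^2}\,a(2n+1)\le a(2n+1)+\frac{2\log q}{n^2}.$$
Thus $\varepsilon(n)\le a(2n)+a(2n+1)-a(n)+2n^{-2}\log q$, and the sum telescopes:
$$\sum_{n=2}^N\varepsilon(n)\le\sum_{m=N+1}^{2N+1}a(m)+2\log q\sum_{n\ge2}n^{-2}.$$
By Eq. (5), the upper limit of the right side is at most $(4\log2+\pi^2/3-2)\log q<5\log q$. ∎

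## 4 Crosses

We now construct a feasible marginal whose error is close to $\varepsilon(n)$. Set $\ell=2n=L/2$ and $Y=Y_\ell$, so that each block consists of four cells. Partition $Y$ into the *crosses*
$$X_v=Y\cap\big(v+[-n,n)^2\big),\qquad v\in\ell\mathbb Z^2 .$$

A *cross field* is a random field generated in two steps.

1. Sample the crosses independently, with arbitrary laws $p_v$.
2. Independently for each block $E$, sample $\sigma_{E\setminus Y}$ from a law that depends only on $E$ and on $\sigma_{E\cap Y}$.

**Lemma 3.** *A cross field obeys $\mathcal C_M$ on every cluster.*

*Proof.* Conditioning on $\sigma_{B\cap Y}$ imposes a separate condition on each cross, so the crosses remain independent. Given $\sigma_{B\cap Y}$, the other spins in $B$ are independent of everything else.

A site of $A$ and a site of $C$ differ by more than $\ell$ in the first coordinate, so no cross meets both blocks. Given $\sigma_B$, the configurations $\sigma_A$ and $\sigma_C$ are thus generated from disjoint sets of independent variables. The argument is the same with $D$ in place of $B$, and for the other clusters. ∎

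### 4.1 Why does the surface term cancel?

Consider the shifted grid $Y'=Y+(n,n)$. Its cells are the squares $v+[-n,n)^2$, each of which contains one cross. Under $\mu$, the crosses are therefore independent given $\sigma_{Y'}$.

For a configuration $z$ on $Y'$, let $p_v^z$ be the Gibbs law of $\sigma_{X_v}$ given $\sigma_{Y'}=z$. Let $\nu_z$ be the cross field with these laws in which each cell interior of $Y$ is filled from the Gibbs law given its rim.

The spins of $Y'\setminus Y$ are sampled afresh in the second step. Keeping them equal to $z$ would lose the entropy $a(\ell)$, which is a surface term. After resampling, we lose only the mutual information between the two grids. Since $Y\cup Y'=Y_n$, this equals $2a(2n)-a(n)$ per site.

To make this precise, assign to the cell $w+[0,\ell)^2$ the free energy
$$g_w(z)=\mathbb E_{\nu_z}\sum_{x\in w+[0,\ell)^2}h_x-H(p^z_w)-H_{\nu_z}(\text{interior of the cell}\mid\text{its rim}).$$
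It depends only on the laws of the four crosses at the corners of the cell, and $|g_w|\le\kappa\ell^2$ for any such laws.

**Lemma 4.** *If $z$ is drawn from $\mu$, then*
$$\boxed{\ \mathbb E\,g_w(z)=\ell^2\big(f+\varepsilon(n)\big).\ }$$

*Proof.* After averaging over $z$, the field $\nu_z$ agrees with $\mu$ on $Y$, by the conditional independence of the crosses. The interiors are filled from the conditional laws of $\mu$, so the average of $\nu_z$ is $\mu$ itself. The first and third terms of $g_w$ are linear in the law on $Y$. Their averages are $\ell^2e(\mu)$ and $b(2n)$.

The average of $H(p_w^z)$ is $H_\mu(X_w|Y')$. The interior of $w+[-n,n)^2$ is the disjoint union of $X_w\setminus Y'$ and four cell interiors of $Y_n$. Hence $H_\mu(X_w|Y')=b(2n)-4b(n)$. By Eq. (5),
$$\mathbb E\,g_w=\ell^2e(\mu)-2b(2n)+4b(n)=\ell^2\big(e(\mu)-s+2a(2n)-a(n)\big).\qquad∎$$

### 4.2 Restoring translational invariance

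The field $\nu_z$ obeys $\mathcal C_M$ but is generally not $\Gamma$-invariant. Averaging over translations would usually destroy $\mathcal C_M$, because the random shift is a hidden variable shared by $A$ and $C$. We avoid this by recording the shift in every block.

First, we make the field periodic. Let $N=L^3$, so that $N\mathbb Z^2\subset\Gamma$. By Lemma 4, some $z$ satisfies
$$\sum_{w\in\ell\mathbb Z^2\cap[0,N)^2}g_w(z)\le N^2\big(f+\varepsilon(n)\big).$$
Repeat the laws $p^z_v$ with $v\in[0,N)^2$ periodically, and fill the interiors as before. The free energy of the resulting field over one period is the sum of its cell free energies. These equal $g_w(z)$ except in the last row and column of cells. There are at most $2N/\ell$ exceptions, each changing the sum by at most $2\kappa\ell^2$. The free energy per site is therefore at most $f+\varepsilon(n)+2\kappa/L^2$.

Second, we label the blocks. There are $L^4$ classes of blocks modulo $N\mathbb Z^2$. Give each class its own binary word of length $k=\lceil4\log_2L\rceil$. A block has $(L-4)^2\ge k$ sites outside $Y$. Choose $k$ of them, at the same relative positions in every block, and overwrite their spins with the word.

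The result $\nu'$ is still a cross field. Per block, the entropy falls by at most $k\log q$ and the energy rises by at most $8k\|h\|_\infty$.

Third, let $\bar\nu$ be the uniform mixture of the $L^4$ translates of $\nu'$ under $\Gamma$. This field is $\Gamma$-invariant, and $\mathcal F(\bar\nu)=\mathcal F(\nu')$. The configuration $\sigma_B$ determines which translate was chosen, and so does $\sigma_D$. Conditioning $\bar\nu$ on either block therefore amounts to conditioning a single cross field. By Lemma 3, $\bar\nu$ obeys $\mathcal C_M$.

Eq. (3) now gives
$$\boxed{\ \Delta(L)\le\varepsilon(L/4)+\frac{\big(8\lceil4\log_2L\rceil+2\big)\kappa}{L^2}.\ }$$
Together with Lemma 2, this proves Theorem 1. ∎

## 5 Lower bounds

Any correlation between $A$ and $C$ that survives conditioning on $B$ is lost by a feasible marginal. The next lemma turns this loss into a free energy cost.

**Lemma 5.** *Let $K\ge3$ be an integer and let $\delta>0$. Let $\alpha_1,\dots,\alpha_m$ be functions of $\sigma_A$ and $\gamma_1,\dots,\gamma_m$ functions of $\sigma_C$, all with values in $\{-1,0,1\}$. Suppose that, for each $t$ and each value of $\sigma_B$, there is a law $\pi$ on $\{-1,0,1\}^2$ such that:*

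1. *The covariance of the two coordinates under $\pi$ is at least $\delta$.*
2. *For every finite $Z\subset\Lambda_{KL}^c$, the law of $(\alpha_t,\gamma_t)$ under $\mu$, given $\sigma_B$ and any values of $\sigma_Z$ and of the earlier pairs, is within $\ell^1$ distance $\delta/6$ of $\pi$.*

*Then $\Delta(L)\ge m\delta^2/(288K^2L^2)$.*

*Proof.* Let $P$ be feasible, and let $\nu_\Lambda$ be as in Eq. (2). Consider the translates of the cluster by $2KL\,\mathbb Z^2\subset\Gamma$ that lie in $\Lambda$. There are $(1+o(1))|\Lambda|/(2KL)^2$ of them. The cluster lies in $\Lambda_{2L}$, so its other translates lie outside $\Lambda_{KL}$.

Visit these clusters in turn. In each one, reveal $\sigma_B$ and then the $m$ pairs. By data processing and the chain rule, $\mathrm{KL}(\nu_\Lambda\|\mu_\Lambda)$ is at least the sum, over all pairs, of
$$\mathbb E_{\nu_\Lambda}\,\mathrm{KL}\big(\nu_\Lambda(\alpha_t,\gamma_t\mid\text{history})\,\big\|\,\mu(\alpha_t,\gamma_t\mid\text{history})\big).$$
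Fix $\sigma_B$ in the current cluster, and average both arguments over the rest of the history. By joint convexity, this cannot increase the expression. The first argument becomes $\rho=P(\alpha_t,\gamma_t\mid\sigma_B)$, which is a product law by $\mathcal C_M$. The second becomes a law $\bar\pi$ with $\|\bar\pi-\pi\|_1\le\delta/6$.

For variables bounded by $1$, the covariance is $3$-Lipschitz in the $\ell^1$ distance. Hence $\|\rho-\pi\|_1\ge\delta/3$, and so $\|\rho-\bar\pi\|_1\ge\delta/6$. By Pinsker's inequality, each pair contributes at least $\delta^2/72$. Eq. (2) completes the proof. ∎

### 5.1 Diagonal chains

Place $k$ Ising spins $\sigma^1_x,\dots,\sigma^k_x\in\{\pm1\}$ at each site, and set
$$h_x=-\sum_{i=1}^kJ_i\,\sigma^i_{x+(1,0)}\sigma^i_{x+(0,1)},\qquad\tanh J_i=\lambda_i:=e^{-1/L_i}.$$
Then $J_i\le\frac12\log(1+2L_i)\le\log L_i$. We take $\mu$ to be the product of stationary Ising chains, one for each $i$ and each line $x_1+x_2=t$. In layer $i$, two spins $d$ steps apart on a chain have covariance $\lambda_i^d$.

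The $L/2$ lines with $2L-1\le t\le5L/2-2$ meet both $A$ and $C$ but miss $B$. For each such line and each $i$ with $L\le L_i\le2L$, choose a spin $\alpha$ in $A$ and a spin $\gamma$ in $C$ on that chain. They are fewer than $2L$ steps apart, so their joint law $\pi$ has covariance at least $\delta=e^{-2}$.

The block $B$ and the other pairs involve only other chains. Let $\tau$ and $\tau'$ be the nearest spins of $Z$ on the two sides of the pair, at distances $d_1,d_2\ge(K-2)L$. A distance is infinite if there is no such spin. Conditioning on $\sigma_Z$ multiplies $\pi$ by a density proportional to
$$(1+\lambda_i^{d_1}\tau\alpha)(1+\lambda_i^{d_2}\tau'\gamma).$$
Both powers of $\lambda_i$ are at most $e^{-(K-2)/2}$. Lemma 5 therefore applies with an absolute constant $K$ and with $m=\frac L2\,\#\{i:L\le L_i\le2L\}$. This proves Theorem 2. ∎

### 5.2 Independent blocks

For comparison, consider the nearest-neighbor Ising model with coupling $\beta\ne0$, and a periodic field $\nu$ with independent blocks. Choose $L/4$ edges crossing the right side of each block, so that endpoints of different edges are never neighbors. Condition on all other spins.

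Under $\mu$, the chosen pairs become independent, and each has a covariance bounded away from zero in terms of $\beta$. Under $\nu$, the two spins of each pair remain independent. As in Lemma 5, each pair contributes a positive constant to the relative entropy. Hence $\mathcal F(\nu)-f\ge c(\beta)/L$ with $c(\beta)>0$.

## 6 The critical Ising model

In this section, $\mu$ is the Gibbs measure of the critical Ising model, and $L$ is large. Besides the Edwards–Sokal coupling with the random-cluster model and its standard comparison properties [19], we use three results.

- **Positive association** [19, 20]. Ferromagnetic Ising weights are log-supermodular. This property survives fixing variables or summing them out. It implies that increasing functions are positively correlated and that their conditional expectations increase with the conditioned values.
- **Crossing bounds** [14, Theorem 1]. In the critical random-cluster model with cluster weight $2$, a rectangle of bounded aspect ratio is crossed with probability bounded away from $0$ and $1$, uniformly in its size and boundary condition. Consequently, under any boundary condition, the annulus between $\Lambda_r$ and $\Lambda_{2r}$ has an open path joining its two boundaries with probability at most $1-c_0$, for an absolute $c_0>0$.
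- **Fields weaken correlations** [15, Corollary 1.3]. For an Ising ferromagnet on a finite graph with arbitrary external fields in $[-\infty,\infty]$, the covariance of two spins is at most their correlation at zero field.

### 6.1 Mixing

**Lemma 6.** *There are constants $c_5,\theta>0$ with the following property. Let $1\le r\le R/2$ be integers, and let $X,W,Z$ be disjoint finite sets with $X\subset\Lambda_r$ and $Z\subset\Lambda_R^c$. Then, for all spin values,*
$$\left|\log\frac{\mu(\sigma_X\mid\sigma_W,\sigma_Z)}{\mu(\sigma_X\mid\sigma_W)}\right|\le c_5\,(r/R)^\theta .$$

*Proof.* Let $\xi$ be a configuration on $\Lambda_r$ and $\eta$ a configuration on the outer boundary of $\Lambda_R$. Let $\mathcal Z(\xi,\eta)$ be the partition function of $\Lambda_R\setminus\Lambda_r$ with these boundary values and with its spins in $W$ fixed. By log-supermodularity,
$$G(\xi,\eta)=\log\frac{\mathcal Z(\xi,\eta)\,\mathcal Z(-,-)}{\mathcal Z(\xi,-)\,\mathcal Z(-,\eta)}$$
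is nonnegative and increasing in both arguments. Thus $0\le G\le G(+,+)=:4J$.

Given $\sigma_W$ and $\eta$, the law of $\xi$ is proportional to $e^{G(\xi,\eta)}$ times a weight that does not depend on $\eta$. Changing $\eta$ therefore changes any probability by a factor of at most $e^{8J}$. Both probabilities in the lemma are averages over $\eta$, so it suffices to bound $J$.

Contract $\Lambda_r$ to a vertex $u$ and the outer boundary to a vertex $v$. Treat the fixed spins in the annulus as infinite fields. The law of $(\sigma_u,\sigma_v)$ is then proportional to $\exp(J\sigma_u\sigma_v+g\sigma_u+g'\sigma_v)$ for some real $g,g'$. Adding fields $-g$ and $-g'$ at $u$ and $v$ makes their covariance equal to $\tanh J$.

By Ref. [15], $\tanh J$ is at most the zero-field correlation of $u$ and $v$. This is the random-cluster probability that they are connected. A connection must cross $\lfloor\log_2(R/r)\rfloor$ successive annuli, so
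$$\tanh J\le(1-c_0)^{\lfloor\log_2(R/r)\rfloor}.\qquad∎$$

Suppose now that $X$ is covered by $m$ translates of $\Lambda_r$ and lies at distance more than $3r$ from $Z$. Reveal $X$ one square at a time, adding the revealed spins to $W$. Lemma 6 with $R=2r$ gives
$$\left|\log\frac{\mu(\sigma_X\mid\sigma_W,\sigma_Z)}{\mu(\sigma_X\mid\sigma_W)}\right|\le c_5m.\tag{6}$$

### 6.2 Upper bound

We construct a $\Gamma$-invariant field that obeys $\mathcal C_M$ and neglects dependence only across distances of order $L$.

The $k$th *diagonal* consists of the blocks $B_{ij}$ with $i-j=k$. Thus $B$ and $D$ lie on diagonal $0$, while $C$ and $A$ lie on diagonals $-1$ and $1$. Consecutive blocks of a diagonal meet along a *rung*. The rung between $B$ and $D$ is $[L/2,L)\times\{L-1,L\}$.

Split $[L/2,L)$ into consecutive intervals $I_1,\dots,I_5$, each of length at least $\lfloor L/10\rfloor$. Divide this rung, and each of its translates, into seven pieces as follows.

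| | $I_1$ | $I_2$ | $I_3$ | $I_4$ | $I_5$ |
|---|---|---|---|---|---|
| upper row, in $D$ | $S$ | $U'$ | $M$ | $V$ | $T$ |
| lower row, in $B$ | $S$ | $U$ | $M$ | $V'$ | $T$ |

Removing all pieces of types $U'$, $M$ and $V'$ splits the rim of every block into a left arc and a right arc. The *wall* $W_k$ is the union of the right arcs on diagonal $k$ and the left arcs on diagonal $k+1$. It is the zigzag boundary between these diagonals, with short stubs along the rungs. On a rung of diagonal $0$, we have $S,U\subset W_{-1}$ and $V,T\subset W_0$.

Generate a field $\nu$ in four stages. Each piece is sampled, with fresh randomness, from its conditional law under $\mu$ given the listed *parents*.

1. Each wall, with no parents.
2. Each $M$, with parents $U,V$ on the same rung.
3. Each $U'$, with parents $S,U,M$, and each $V'$, with parents $M,V,T$.
4. Each block interior, with the rim of that block as its parent.

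**Lemma 7.** *The field $\nu$ obeys $\mathcal C_M$.*

*Proof.* Let $E$ be $B$ or $D$. Use the above letters for its upper rung, and add tildes for its lower rung. The rim of $E$ consists of its two arcs, the set $(M\cap E)\cup V'$, and the set $(\tilde M\cap E)\cup\tilde U'$.

Form a left family from $\tilde M$, $\tilde U'$ and the walls $W_k$ with $k<0$. Form a right family from $M$, $V'$ and the walls $W_k$ with $k\ge0$. The only parent of the right family outside that family is $U$. The only parent of the left family outside that family is $\tilde V$. Both lie in the arcs of $E$, so the two families are independent given these arcs.

Fixing the rest of the rim of $E$ imposes a separate condition on each family, so they remain independent. The interior of $E$ is generated from its rim alone. Finally, $\sigma_C$ is generated from $W_{-2},W_{-1}$ and $\sigma_A$ from $W_0,W_1$, with separate additional randomness. Hence $I(A:C|E)=0$. ∎

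Let $\Lambda$ be an $N\times N$ array of blocks, and obtain $\Lambda'$ by adding one layer of blocks around it. List the following pieces in the order of the stages: the truncated walls $W_k\cap\Lambda'$, the pieces $M,U',V'$ of the rungs that meet $\Lambda$, and the interiors of the blocks in $\Lambda$. Their union contains $\Lambda$ and all their parents. On this union,
$$\frac{\nu(\sigma)}{\mu(\sigma)}=\prod_{\text{pieces}}\frac{\mu(\text{piece}\mid\text{parents})}{\mu(\text{piece}\mid\text{all earlier pieces})}.$$

The factor of an interior is $1$, by the Markov property of $\mu$. Every other piece is at distance at least $\lfloor L/10\rfloor$ from all earlier sites outside its parents. Indeed, two walls come closest across $I_3$, the piece $M$ is shielded by $I_2$ and $I_4$, the piece $U'$ by $I_1$ and $I_3$, and the piece $V'$ by $I_3$ and $I_5$.

Apply Eq. (6) to these pieces with $r=\lfloor L/40\rfloor$. The total number of covering squares is $O(N^2)$, with a constant independent of $L$. Hence $\mathrm{KL}(\nu_\Lambda\|\mu_\Lambda)\le c_4N^2$ for a constant $c_4$. Since $|\Lambda|=N^2L^2$, Lemma 7 and Eqs. (1) and (3) give
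$$\boxed{\ \Delta(L)\le c_4L^{-2}.\ }$$

### 6.3 Lower bound

We join $A$ to $C$ by a corridor $\mathcal R=\mathcal R_1\cup\mathcal R_2$ that stays away from $B$:
$$\mathcal R_1=[\tfrac{5L}4,\tfrac{7L}4]\times[\tfrac L4,\tfrac{7L}4],\qquad\mathcal R_2=[-\tfrac L4,\tfrac{7L}4]\times[\tfrac{5L}4,\tfrac{7L}4].$$
Its two end squares are
$$Q_A=[\tfrac{5L}4,\tfrac{7L}4]\times[\tfrac L4,\tfrac{3L}4]\subset A,\qquad Q_C=[-\tfrac L4,\tfrac L4]\times[\tfrac{5L}4,\tfrac{7L}4]\subset C.$$

Set $\alpha=\pm1$ if $Q_A$ is crossed both horizontally and vertically by nearest-neighbor paths of $\pm$ spins, and set $\alpha=0$ otherwise. The two cases exclude each other, because a horizontal and a vertical crossing must meet. Define $\gamma$ in the same way from $Q_C$. Both functions are increasing, and both are odd under a global spin flip.

**Lemma 8.** *There is a $\delta>0$, independent of $L$, such that $\mathrm{Cov}_\mu(\alpha,\gamma\mid\sigma_B)\ge\delta$ for every $\sigma_B$.*

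*Proof.* Let $\mathcal R^+$ be the set of sites within distance $L/8$ of $\mathcal R$. This set and its outer boundary are disjoint from $B$. The conditional expectations of $\alpha$ and $\gamma$ increase with the configuration $\eta$ on that boundary. By positive association and the law of total covariance, it suffices to bound $\mathrm{Cov}(\alpha,\gamma\mid\eta)$ from below for every $\eta$.

Fix $\eta$ and take the Edwards–Sokal coupling in $\mathcal R^+$, with edge parameter $p$. Following Ref. [16], give each edge a mark $\tau_e$, equal to the common spin of its endpoints if it is open and to $0$ if it is closed. The joint weight of spins and marks is $\prod_{e=xy}w(\sigma_x,\tau_e)\,w(\sigma_y,\tau_e)$, where
$$w(\sigma,\sigma)=\sqrt p,\qquad w(\sigma,0)=\sqrt{1-p},\qquad w(\sigma,-\sigma)=0 .$$
Each factor is log-supermodular, so the joint law is too.

Explore the open clusters of the boundary. At each step, reveal the mark of an edge incident to a site already known to be connected to the boundary. The conditional expectations of $\alpha$ and $\gamma$ both increase with this mark. By the law of total covariance, revealing it cannot increase the expected conditional covariance. Thus $\mathrm{Cov}(\alpha,\gamma\mid\eta)$ is at least the expected covariance at the end of the exploration. That final covariance is always nonnegative.

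Let $\Omega$ be the set of sites that the exploration does not reach. All edges leaving $\Omega$ are closed, so the spins in $\Omega$ follow the Ising law with free boundary conditions.

We claim that $\mathcal R\subset\Omega$ with probability bounded below. The open edges follow the wired random-cluster law, conditioned on the decreasing event that opposite boundary spins are not connected. They are therefore dominated by the wired law. Cover $\mathcal R$ by a bounded number of translates of $\Lambda_r$ that meet it, with $r=\lfloor L/40\rfloor$. The doubled squares lie in $\mathcal R^+$. By the crossing bounds and positive association, none of the resulting annuli is crossed with probability bounded below. This proves the claim.

Suppose that $\mathcal R\subset\Omega$. Given the open edges $\omega$ in $\Omega$, the functions $\alpha$ and $\gamma$ are odd and increasing in the independent signs of the open clusters. They have mean zero, and $\mathbb E[\alpha\gamma\mid\omega]\ge0$.

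Consider the event that $\omega$ crosses $Q_A$ and $\mathcal R_2$ horizontally, and crosses $\mathcal R_1$ and $Q_C$ vertically. Its probability is bounded below, again by the crossing bounds and positive association. On this event, one open cluster crosses both $Q_A$ and $Q_C$ in both directions, so $\alpha\gamma=1$. The final covariance is therefore bounded below whenever $\mathcal R\subset\Omega$. ∎

We now apply Lemma 5 with $m=1$ and $\pi=\mu(\alpha,\gamma\mid\sigma_B)$. Its first hypothesis is Lemma 8. Its second follows from Lemma 6 with $X=A\cup C$, $W=B$, $r=2L$ and $R=KL$, for a sufficiently large constant $K$. We obtain
$$\boxed{\ \Delta(L)\ge c_3L^{-2},\ }$$
which completes the proof of Theorem 3. ∎

## 7 Discussion

For finite-range classical models without hard constraints, the cancellation of boundary terms suggested in Ref. [1] holds at the level of the free energy, with no scaling hypothesis. The convergence of $m\,a(m)$ is all that is needed, and it follows from entropy inequalities. Our proofs use the staggering of the blocks, which keeps $A$ and $C$ a distance of order $L$ apart. The results concern the optimal value of the ansatz and do not give an efficient way to find the optimizer.

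The models in Theorem 2 depend on the chosen scales. We do not know whether a single model can have $\Delta(L)\ge L^{-1-o(1)}$ for infinitely many $L$. Hard constraints also remain open, since the periodic repetition and the labels in Section 4.2 may violate them.

Theorem 3 says that the best trial distribution loses a free energy of order one per block at the Ising critical point. It would be interesting to know whether $L^2\Delta(L)$ converges, and whether its limit is determined by the conformal field theory and the shape of the blocks.
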